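# The Limit of Standard Error Adjustment for Adaptive Lasso Procedures with Sparse Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** SEA-lasso and NSEA-lasso counter collinearity with weights built from the OLS estimates, their standard errors and a preliminary lasso fit. We determine how much this information can achieve. Consider a Gaussian linear model with $p<n$ predictors, $q\ge2$ of them true, in which any $2q$ predictors are well conditioned and the OLS standard errors are at most $s_1\ge\cdots\ge s_p$. We allow any number of weighted lasso fits, with weights depending arbitrarily on the OLS estimates, the standard errors and the earlier fits, provided that the fits together use at most $m$ predictors. For large $p$, the critical coefficient size is $\max_{k>m}s_k\sqrt{2\log(k/m)}$, up to a factor arbitrarily close to one and a change of $m$ by a power of $q\log p$. Below this level, every such procedure misses all the true predictors on some design. Above it, and above a constant multiple of $\sigma\sqrt{\log p/n}$, a two-stage procedure selects the true model. Its first stage adds a multiple of the standard error to the absolute OLS estimate instead of dividing by it. For $p>n$ and $q=p^{o(1)}$, we give designs on which the ridge version of SEA-lasso fails for arbitrarily large signals while best subset selection succeeds.

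**Key Words:** collinearity; minimax lower bound; solution path; standard error; variable selection.

## 1 Introduction

Collinearity can make the full least squares fit very noisy even when every small model is easy to fit. A good variable selection method should then avoid inheriting the noise of the full fit. Consider the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n),$$

where the columns $\mathbf x_1,\dots,\mathbf x_p$ of $\mathbf X$ have mean zero and Euclidean norm $\sqrt n$. For $\mathbf w\in[0,\infty]^p$, the weighted form of the lasso (Tibshirani, 1996) minimizes

$$\|\mathbf y-\mathbf X\mathbf b\|^2+\sum_{j=1}^p w_j|b_j|. \tag{1}$$

The tuning parameter is absorbed into $\mathbf w$, and an infinite weight excludes a predictor.

The adaptive lasso of Zou (2006) takes $w_j\propto|\hat\beta_j|^{-\gamma}$, usually with the OLS estimate $\hat{\boldsymbol\beta}$. Qian and Yang (2013) found that this choice deteriorates under collinearity. They proposed SEA-lasso, with $w_j\propto(\mathrm{se}_j/|\hat\beta_j|)^\gamma$, where $\mathrm{se}_j$ is the OLS standard error. They also proposed NSEA-lasso, which permutes the standard errors according to a preliminary lasso fit. Their simulations show gains on ill-conditioned designs, but their theory keeps the condition number bounded. This leaves open how much a better weight formula, or further preliminary fits, could gain.

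The closest lower bounds restrict the way the penalty depends on the response. Zhang, Wainwright and Jordan (2017) bound the prediction error of coordinate-separable penalties that may depend on the design, with only the tuning parameter chosen from $\mathbf y$. Kelner, Koehler, Meka and Rohatgi (2021, 2022) treat preconditioners, and polynomial families of them, that are fixed before the data are seen. Davies and Gribonval (2009) give noiseless examples that defeat a particular class of iterative reweighting schemes, and van de Geer, Bühlmann and Zhou (2011) give an example that violates the weighted irrepresentable condition. We know of no lower bound for weights that are arbitrary functions of the whole OLS vector and of earlier fits.

In this article we prove such a bound for procedures whose fits together use a limited number of predictors. It applies to every vector of standard error bounds, and a simple procedure attains its leading constant in the sense made precise in section 2.2. Sharp selection thresholds and variance-dependent testing rates are known in sequence models (Gao and Stoev, 2020; Chhor, Mukherjee and Sen, 2022). The obstacle here is different. When the standard errors are large, the data identify the true model easily, and it is the reweighting that cannot find it.

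Section 2 defines the procedures and describes the bound. Section 3 gives examples, and section 4 discusses $p>n$ and the scope of the results. Formal statements and proofs are in the Appendix.

## 2 Reweighting Procedures

### 2.1 Definition

Unless we say otherwise, $p<n$ and $\mathbf C=\mathbf X^T\mathbf X/n$ is nonsingular. Let $\mathcal A$ be the support of $\boldsymbol\beta$, with $q=|\mathcal A|\ge2$. We treat $q$ and $\sigma$ as known, so that $\mathrm{se}_j=\sigma\{(\mathbf C^{-1})_{jj}/n\}^{1/2}$. Given $s_1\ge\cdots\ge s_p\ge\sigma/\sqrt n$ and $\theta>0$, let $\mathcal M(\mathbf s,\theta)$ be the set of pairs $(\mathbf X,\boldsymbol\beta)$ such that:

(a) every principal submatrix of $\mathbf C$ of order at most $2q$ has its eigenvalues in $[1/10,4]$;

(b) $\mathrm{se}_j\le s_j$ for all $j$;

(c) $\boldsymbol\beta$ has exactly $q$ nonzero entries, each at least $\theta$ in absolute value.

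A *reweighting procedure* computes a sequence of fits (1), of any length. Let $M_T$ be the union of the supports of its first $T$ fits. At stage $T+1$, the weight $w_j$ may be any Borel function, depending on $j$ and $T$, of the following:

1. the whole vector $\hat{\boldsymbol\beta}$, all the standard errors, the eigenvalues of $\mathbf C$, $\|\mathbf y\|^2$, the OLS residual sum of squares, and external randomness;
2. all earlier fits;
3. $\mathbf X_D^T\mathbf X_D$ and $\mathbf X_D^T\mathbf y$ for $D=M_T\cup\{j\}$.

A solution path can be followed along a grid, with one stage for each grid point, and BIC can be evaluated along it. In this form the class contains OLS-adaptive lasso, SEA-lasso, NSEA-lasso, and rules that choose among them by the condition index $\kappa=\log\{\lambda_{\max}(\mathbf C)/\lambda_{\min}(\mathbf C)\}$. It also contains marginal regression weights (Huang, Ma and Zhang, 2008) and iterative reweighting in the style of Candès, Wakin and Boyd (2008).

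Once all predictors have been used, a procedure can compute the best subset and encode it in the weights. A lower bound must therefore limit $|M_T|$, and we call this limit the *budget*. The event that a true predictor is found within budget $m$ is

$$F_m=\{\text{for some }T,\ |M_T|\le m\text{ and }M_T\cap\mathcal A\ne\emptyset\}.$$

### 2.2 The critical signal strength

For $0<x<p$, define

$$\Theta(x)=\max_{x<k\le p}s_k\sqrt{2\log(k/x)}. \tag{2}$$

Fix $\eta\in(0,1)$ and put

$$\Lambda=q\log p,\qquad L=\Lambda^{15+1/\eta},\qquad \nu=\sqrt{2\log\Lambda},\qquad \theta_0=26\,\sigma\sqrt{\log p/n}.$$

Under (a), best subset selection is consistent for coefficients of size $\theta_0$, whatever the standard errors are.

Reweighting procedures can need much more. Theorem 1 shows that for coefficients of size $(1-\eta)\Theta(mL)$, every procedure has $P(F_m)\to0$ on some member of the class. Theorem 2 shows that coefficients of size $\max\{(1+\eta)\Theta(m/L),\theta_0\}$ allow exact selection with budget $m\ge2q$. When $\log q=o(\log p)$, the factor $L$ is $p^{o(1)}$.

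### 2.3 Computation

The upper bound is attained as follows.

**Model Selection Procedure 1.**

*Stage 1.* Give weight zero to the $m$ predictors with the largest values of

$$|\hat\beta_j|+\nu\,\mathrm{se}_j, \tag{3}$$

and infinite weight to the others.

*Stage 2.* Among these $m$ predictors, find the $q$ with the smallest residual sum of squares. Give them weight zero, and give all others infinite weight.

The score (3) is an upper confidence bound, a device familiar from sequential allocation (Lai and Robbins, 1985). It uses the standard error in the opposite direction to SEA-lasso. A large standard error means that OLS cannot rule a predictor out, so the predictor is kept for the second stage. That stage searches $\binom mq$ subsets, which takes polynomial time for fixed $q$.

## 3 Examples

In this section $\log q=o(\log p)$, and the budget is $m=p^{\tau+o(1)}\ge2q$ with $0\le\tau<1$. The number $s$ satisfies $ns^2/\sigma^2\to\infty$.

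### 3.1 Equal standard errors

If all $s_j=s$, Theorems 1 and 2 give the exact first-order threshold

$$s\sqrt{2(1-\tau)\log p}.$$

For $\tau=0$ this is what thresholding the OLS estimates requires. In the worst case, then, any number of reweighted fits that together use $p^{o(1)}$ predictors fails to improve even the leading constant of OLS thresholding. The threshold exceeds $\theta_0$ by a factor of order $s\sqrt n/\sigma$, the square root of the variance inflation factor.

### 3.2 A collinear subset and the condition index

Let $s_j=s$ for $j\le\lceil p^\alpha\rceil$ and $s_j=\sigma/\sqrt n$ otherwise, where $0<\alpha<1$. For $\tau<\alpha$, the threshold is $s\sqrt{2(\alpha-\tau)\log p}$. For $\tau>\alpha$, coefficients of size $\theta_0$ suffice however large $s$ is. The condition index can thus be arbitrarily large without making the problem hard. What matters is how many standard errors are large.

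Theorem 3 shows that in this example the complete paths of SEA-lasso and OLS-adaptive lasso can miss the true model for coefficients of size $(1-\eta)s\sqrt{2\alpha\log p}$. So these methods can be improved by an arbitrarily large factor, and (2) says where the improvement ends.

### 3.3 Why reweighting fails

In our design, the collinear predictors have the same loading on a common factor, and each also has a random latent vector. The latent vectors of the true predictors sum to zero, so their sum isolates the common factor. Taken alone, each of these vectors is distributed like that of a false predictor. A weighted lasso checks its optimality conditions one predictor at a time, so a sparse fit does not notice the cancellation.

The proof must also show that the OLS output does not reveal the cancellation. We make the standard errors exactly nonrandom, and we show that the effect of the true latent vectors on $\hat{\boldsymbol\beta}$ is masked by the other predictors.

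## 4 Further Extensions

For $p>n$, Qian and Yang suggested using the ridge estimate and its standard error, and left the asymptotic behavior open. Theorem 4 gives a negative answer under condition (a). For $q=p^{o(1)}$ and $4\Lambda^2\le n<p$, there are designs with arbitrarily large signals on which no choice of ridge parameter, exponent $\gamma$ and tuning parameter selects the true model. Best subset selection is consistent on these designs.

Our bounds are worst-case statements for large $p$, and the power in $L$ has not been optimized. Theorem 1 does not cover preliminary fits, other than OLS, that exceed the budget. Nor does it cover weights computed from the whole Gram matrix. The exact constant when $q$ grows like a power of $p$ remains open.

## 5 Appendix

The first part states the theorems, the second constructs the design, and the remaining parts give the proofs. Throughout, $p$ exceeds a sufficiently large absolute constant, and $[k]=\{1,\dots,k\}$.

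### 5.1 Theorems

**Theorem 1.** Let $m\ge1$ be an integer with $mL<p$. There is a probability distribution on $\mathcal M(\mathbf s,(1-\eta)\Theta(mL))$ under which every reweighting procedure has $P(F_m)\le3/\log p$. In particular, for each procedure this bound holds at some fixed member of the class.

**Theorem 2.** Let $2q\le m\le p$ and $\theta=\max\{(1+\eta)\Theta(m/L),\theta_0\}$. Model Selection Procedure 1 has $|M_2|\le m$. On every member of $\mathcal M(\mathbf s,\theta)$, its second fit has support $\mathcal A$ with probability at least $1-3/\log p$.

The next two theorems concern complete solution paths and involve no budget.

**Theorem 3.** Let $p\to\infty$, $\log q=o(\log p)$, $s\ge\sigma/\sqrt n$, and $k=\lceil p^\alpha\rceil$ with fixed $\alpha\in(0,1]$. There are pairs $(\mathbf X,\boldsymbol\beta)$ satisfying (a), and (c) with $\theta=(1-\eta)s\sqrt{2\log k}$, such that:

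1. the first $k$ standard errors are equal and at most $s$, and the others equal $\sigma/\sqrt n$;
2. with probability tending to one, no weights $w_j=f(|\hat\beta_j|,\mathrm{se}_j)$, with $f$ nonincreasing in its first argument, give a fit with support $\mathcal A$.

This covers OLS-adaptive lasso and SEA-lasso. For $\alpha=1$ it also covers NSEA-lasso, since permuting equal standard errors has no effect.

**Theorem 4.** Let $p\to\infty$, $\log q=o(\log p)$, $4\Lambda^2\le n<p$ and $\theta\ge\theta_0$. There are pairs $(\mathbf X,\boldsymbol\beta)$ satisfying (a) and (c) such that:

1. for each positive ridge parameter, all ridge coefficients have the same standard error;
2. with probability tending to one, there is no ridge parameter and no nonincreasing $f$ for which (1), with $w_j=f(|\hat\beta_j^{\rm ridge}|)$, has a minimizer with support $\mathcal A$.

### 5.2 A random design

Cancellation among true predictors is a known source of hard examples for the lasso (Foygel and Srebro, 2011). Diagonal plus low-rank designs, and the connection with negatively spiked models, are studied by Kelner et al. (2024). The construction below uses both ideas.

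Fix an integer $k$ with $\Lambda^{15}\le k\le p$, a number $s\ge\sigma/\sqrt n$, and $0<t\le\sqrt{2\log p}$. Set

$$d=2\lceil\Lambda^2\rceil,\qquad \ell=d^4,\qquad g=(2\ell+1)(d+1),\qquad N=\lfloor k/g\rfloor-1.$$

Since $d\le3\Lambda^2$ and $g\le729\Lambda^{10}$, we have $N\ge2q$ and, for $m\ge1$,

$$qg(d+1)\le k,\qquad \frac{q(m+1)(d+2)}{N-q+1}\le\frac{m\Lambda^{14}}{k}. \tag{4}$$

Divide the first $Ng$ indices into $N$ *groups*, each consisting of $2\ell+1$ *blocks* of size $d+1$. Call the first index of each group its *leader*. At least $g\ge d(d+1)$ indices of $[k]$ remain, so they can be divided into blocks of sizes $d+1$ and $d+2$.

We assign a unit vector $\mathbf u_j\in\mathbb R^d$ to each $j\in[k]$, and write $\mathbf U=(\mathbf u_1,\dots,\mathbf u_k)$. A block of size $d+1$ receives the vertices of a centered regular simplex. A block of size $d+2$ receives two centered regular simplices lying in orthogonal subspaces of dimension $d/2$. Every block $I$ then satisfies

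$$\sum_{j\in I}\mathbf u_j=\mathbf 0,\qquad \sum_{j\in I}\mathbf u_j\mathbf u_j^T=\frac{|I|}{d}\,\mathbf I_d .$$

Let $\pi_0$ be the law of $\mathbf U$ when the blocks are rotated by independent Haar orthogonal matrices.

For a set $\mathcal A=\{a_1,\dots,a_q\}$ of leaders, define $\pi_{\mathcal A}$ as follows. Draw $(\mathbf u_a)_{a\in\mathcal A}$ as a Haar-rotated centered regular simplex with $q$ vertices, so that

$$\sum_{a\in\mathcal A}\mathbf u_a=\mathbf 0,\qquad \mathbf u_a^T\mathbf u_{a'}=-\frac1{q-1}\quad(a\ne a').$$

Complete the block of each $a$ independently, according to its conditional law given $\mathbf u_a$ under $\pi_0$. Draw all other blocks independently as under $\pi_0$. If all but one of the blocks meeting $\mathcal A$ are deleted, the remaining blocks have the same law under $\pi_{\mathcal A}$ and $\pi_0$.

Let $V=ns^2/\sigma^2$, and define $c\ge0$ by $V=1+c(1+1/(2q))$. Put

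$$\mathbf z_j=\sqrt c\begin{pmatrix}(2q)^{-1/2}\\ \mathbf u_j\end{pmatrix},\qquad \mathbf Z=(\mathbf z_1,\dots,\mathbf z_k),\qquad \boldsymbol\Gamma=\mathbf I_k+\mathbf Z^T\mathbf Z .$$

Take $\mathbf C=\mathrm{diag}(\boldsymbol\Gamma/V,\mathbf I_{p-k})$, which has unit diagonal. Let $\mathbf X=\sqrt n\,\mathbf R\mathbf C^{1/2}$, where $\mathbf R$ is a fixed $n\times p$ matrix with orthonormal columns of mean zero. Finally, let $\boldsymbol\beta=ts\mathbf 1_{\mathcal A}$.

For any union $I$ of blocks,

$$\mathbf Z_I\mathbf Z_I^T=c|I|\,\mathrm{diag}\big(1/(2q),\ \mathbf I_d/d\big). \tag{5}$$

Hence the eigenvalues of $\mathbf C$ are nonrandom. Moreover,

$$1-(\boldsymbol\Gamma^{-1})_{jj}=\mathbf z_j^T(\mathbf I+\mathbf Z\mathbf Z^T)^{-1}\mathbf z_j\in[0,(d+1)/k] \tag{6}$$

depends on neither $j$ nor $\mathbf U$. The first $k$ standard errors are therefore nonrandom, equal, and at most $s$. The others equal $\sigma/\sqrt n$.

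The matrix $\boldsymbol\Gamma/V$ is a convex combination of $\mathbf I_k$ and

$$\mathbf C_0=\frac{\mathbf 1\mathbf 1^T/(2q)+\mathbf U^T\mathbf U}{1+1/(2q)}.$$

**Lemma 1.** Let $\mathcal I$ be the event that $|\mathbf u_j^T\mathbf u_l|\le1/(40q)$ for all distinct $j,l$ that are not both in $\mathcal A$. Then $\pi_{\mathcal A}(\mathcal I)\ge1-1/p$. On $\mathcal I$, both $\mathbf C_0$ and $\mathbf C$ satisfy (a).

*Proof.* Inner products of distinct vectors within a block are at most $2/d$ in absolute value. Let $j\notin\mathcal A$ and let $l$ lie in another block. If the block of $j$ misses $\mathcal A$, then $\mathbf u_j$ is uniform on the sphere and independent of $\mathbf u_l$. If it contains $a\in\mathcal A$, then $\mathbf u_j=-\mathbf u_a/d+(1-d^{-2})^{1/2}\boldsymbol\omega$, where given $(\mathbf u_a,\mathbf u_l)$ the vector $\boldsymbol\omega$ is uniform on the unit sphere of $\mathbf u_a^\perp$. In either case the spherical cap bound gives

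$$P\{|\mathbf u_j^T\mathbf u_l|>1/(40q)\}\le2\exp\{-(d-1)/(2(80q)^2)\}.$$

Since $d-1\ge q^2\log^2p$, a union bound proves the first claim.

Let $\mathbf v\in\mathbb R^k$ have at most $2q$ nonzero entries, and let $\bar v$ be its mean over $\mathcal A$. On $\mathcal I$, the number $(1+1/(2q))\mathbf v^T\mathbf C_0\mathbf v$ differs by at most $\|\mathbf v\|^2/20$ from

$$\psi(\mathbf v)=\frac{(\mathbf 1^T\mathbf v)^2}{2q}+\frac q{q-1}\sum_{a\in\mathcal A}(v_a-\bar v)^2+\|\mathbf v_{\mathcal A^c}\|^2 .$$

We have $\psi(\mathbf v)\le3\|\mathbf v\|^2$. Also $q\bar v=\mathbf 1^T\mathbf v-\mathbf 1^T\mathbf v_{\mathcal A^c}$, so $q\bar v^2\le2(\mathbf 1^T\mathbf v)^2/q+4\|\mathbf v_{\mathcal A^c}\|^2$, which gives $\|\mathbf v\|^2\le5\psi(\mathbf v)$. The relevant eigenvalues of $\mathbf C_0$ thus lie in $[0.12,3.05]$, and the claim for $\mathbf C$ follows. □

### 5.3 Proof of Theorem 1

We first express the procedure in the latent coordinates. Let $\boldsymbol\xi=(\hat\beta_1,\dots,\hat\beta_k)^T/s$ and $\mathbf h=\mathbf Z\boldsymbol\xi$. Then

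$$\boldsymbol\xi\mid\mathbf U\sim N(t\mathbf 1_{\mathcal A},\boldsymbol\Gamma^{-1}),\qquad \mathbf x_j^T\mathbf y=\frac{\sigma^2}{s}(\xi_j+\mathbf z_j^T\mathbf h)\quad(j\le k).$$

The OLS residual sum of squares, the last $p-k$ OLS coefficients and the external randomness are independent of $(\mathbf U,\boldsymbol\xi)$. Their law does not depend on $\mathcal A$, and we condition on them throughout. Then $\|\mathbf y\|^2$ equals $\sigma^2(\|\boldsymbol\xi\|^2+\|\mathbf h\|^2)$ plus a constant. Consequently, $w_j$ at stage $T+1$ is a function of $\boldsymbol\xi$, $\mathbf h$, the earlier fits, and the vectors $\mathbf u_l$ with $l\in(M_T\cup\{j\})\cap[k]$.

The last $p-k$ coordinates of a fit are obtained by soft thresholding. Write the first $k$ as $s\tilde{\mathbf b}$, and put $\tilde w_j=sw_j/(2\sigma^2)$. Then $\tilde{\mathbf b}$ minimizes

$$\tfrac12\|\tilde{\mathbf b}-\boldsymbol\xi\|^2+\tfrac12\|\mathbf Z\tilde{\mathbf b}-\mathbf h\|^2+\sum_{j\le k}\tilde w_j|\tilde b_j|.$$

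With $\mathbf r^*=\mathbf h-\mathbf Z\tilde{\mathbf b}$, the KKT conditions read

$$\tilde b_j=\mathrm{sign}(\xi_j+\mathbf z_j^T\mathbf r^*)\,\big(|\xi_j+\mathbf z_j^T\mathbf r^*|-\tilde w_j\big)_+ . \tag{7}$$

For $O\subset[k]$ and $\mathbf r\in\mathbb R^{d+1}$, define

$$G_O(\mathbf r)=\tfrac12\|\mathbf r-\mathbf h\|^2+\tfrac12\sum_{j\in O}\big(|\xi_j+\mathbf z_j^T\mathbf r|-\tilde w_j\big)_+^2,\qquad K_j=\{\mathbf r:|\xi_j+\mathbf z_j^T\mathbf r|\le\tilde w_j\}.$$

Each $G_O$ is differentiable and strongly convex. By (7), the gradient of $G=G_{[k]}$ vanishes at $\mathbf r^*$, and the support of $\tilde{\mathbf b}$ is $S=\{j:\mathbf r^*\notin K_j\}$. For $B\subset[k]\setminus O$, let $\mathrm{val}(B)$ be the minimum of $G_O$ over $\bigcap_{j\in B}K_j$, with value $\infty$ if the intersection is empty.

Deleting the true predictors could turn a sparse fit into a dense one, so we cannot simply run the procedure without them. We use an auxiliary search instead. Its use of small sets of constraints follows an idea from low-dimensional linear programming (Clarkson, 1995).

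**Algorithm 1.** (The search on a set $D\subset[k]$)

Fix an ordering of the subsets of $[k]$ in which smaller sets come first. Start with $O=\emptyset$, and carry $O$ from stage to stage. At each stage, compute the weights of the indices in $D$ and of those beyond $k$ from the fits that the search has produced so far. Then repeat the following round.

1. Let $B$ be the first subset of $D\setminus O$ with $\mathrm{val}(B)=\mathrm{val}(D\setminus O)$.
2. If $B\ne\emptyset$, *open* its elements by adding them to $O$. Halt the search if this is its $(m+1)$st nonempty round.
3. If $B=\emptyset$, end the stage. On $O$, define the fit by (7) with the minimizer of $G_O$ in place of $\mathbf r^*$. Set it to zero on $[k]\setminus O$, and use soft thresholding beyond $k$.

The search is a function of $(\boldsymbol\xi,\mathbf h,\mathbf U_D)$. The convex sets $K_j$, $j\in D\setminus O$, together with $\{G_O<\mathrm{val}(D\setminus O)\}$, have empty intersection. By Helly's theorem in $\mathbb R^{d+1}$, some $d+2$ or fewer of them have empty intersection. Hence $|B|\le d+2$, and the search opens at most $(m+1)(d+2)$ indices.

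Let $J_i$ be the group of $a_i$. Put $J=\bigcup_iJ_i$, $J^c=[k]\setminus J$ and $D_i=J^c\cup J_i$. Let $E_i$ be the event that the search on $D_i$ opens an index in $J_i$. To prove Theorem 1, we need three lemmas.

**Lemma 2.** $F_m\subset E_1\cup\cdots\cup E_q$.

*Proof.* Suppose that no $E_i$ occurs. We show by induction that the $q$ searches agree and, until they halt, reproduce the actual fits.

Consider a round before which this is true. The searches have the same set $O$ and use the actual weights. The set $B_i$ chosen by the $i$th search lies in $J^c\setminus O$, so

$$\mathrm{val}(B_i)\le\mathrm{val}(J^c\setminus O)\le\mathrm{val}(D_i\setminus O)=\mathrm{val}(B_i).$$

Thus each $B_i$ is the first subset of $J^c\setminus O$ that attains $\mathrm{val}(J^c\setminus O)$. Call this common set $B$. If its value is finite, strict convexity shows that its minimizer $\mathbf r_B$ is also the minimizer for every $D_i\setminus O$. Since the $D_i$ cover $[k]$, it follows that $\mathbf r_B\in K_j$ for all $j\notin O$.

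Suppose that $B\cap S=\emptyset$. Then $\mathbf r^*$ is feasible for $B$, so the value is finite and

$$G(\mathbf r_B)=G_O(\mathbf r_B)\le G_O(\mathbf r^*)\le G(\mathbf r^*).$$

Therefore $\mathbf r_B=\mathbf r^*$ and $S\subset O$. This gives $\nabla G_O(\mathbf r^*)=\nabla G(\mathbf r^*)=\mathbf 0$, so $\mathrm{val}(\emptyset)=\mathrm{val}(B)$ and $B=\emptyset$.

Each round thus either opens a new element of $S$, or ends the stage with the correct fit and with $S\subset O$. This completes the induction. If $|M_T|\le m$, the first $T$ stages contain at most $m$ nonempty rounds, so the searches complete them. Then $M_T\cap[k]\subset O\subset J^c$, and $M_T$ misses $\mathcal A$. □

The next lemma rests on the decrease of Fisher information under convolution (Stam, 1959). We write TV for total variation distance.

**Lemma 3.** Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_{2\ell}$ be independent and uniform on the unit sphere of $\mathbb R^d$, with $d\ge7$. Let $\mathbf W=\sum_i\rho_i\boldsymbol\omega_i$, where the $\rho_i\in[\rho,2\rho]$ are distinct. For every $\mathbf v\in\mathbb R^d$,

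$$\mathrm{TV}(\mathbf W,\mathbf W+\mathbf v)\le\frac{3d\|\mathbf v\|}{\rho\sqrt\ell}.$$

*Proof.* By scaling, take $\rho=1$. The inner product $\boldsymbol\omega_1^T\boldsymbol\omega_2$ has density proportional to $(1-x^2)^{(d-3)/2}$ on $[-1,1]$. Hence $\rho_1\boldsymbol\omega_1+\rho_2\boldsymbol\omega_2$ has density

$$\phi(\mathbf r)\propto\|\mathbf r\|^{2-d}(1-x^2)_+^{(d-3)/2},\qquad x=\frac{\|\mathbf r\|^2-\rho_1^2-\rho_2^2}{2\rho_1\rho_2}.$$

This density is continuously differentiable, with compact support away from the origin. Where it is positive, $1-x^2\le\|\mathbf r\|\le2\rho_1\rho_2$, so

$$\|\nabla\log\phi\|\le\frac{d-2}{\|\mathbf r\|}+\frac{(d-3)\|\mathbf r\|}{\rho_1\rho_2(1-x^2)}\le\frac{3d}{1-x^2}.$$

A beta integral gives $E(1-x^2)^{-2}=(d-2)(d-4)/\{(d-3)(d-5)\}\le2$. The score therefore has mean zero and expected squared norm at most $18d^2$.

Split $\mathbf W$ into $\ell$ such pair sums, with densities $\phi_i$, and shift each by $\mathbf v/\ell$. Their joint density changes in $L^1$ by at most

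$$E\Big|\sum_{i=1}^{\ell}\mathbf v^T\nabla\log\phi_i/\ell\Big|\le\sqrt{18}\,d\|\mathbf v\|/\sqrt\ell,$$

because the scores are independent and centered. Total variation is half the $L^1$ distance, and it does not increase when we pass to the sum. □

Let $\varphi$ be the standard normal density on $\mathbb R^k$. Put $\boldsymbol\mu=(t\sqrt{cq/2},0,\dots,0)^T$ and $\Delta=\det(\mathbf I+\mathbf Z\mathbf Z^T)$, which is nonrandom. For $\mathcal B\subset[k]$, define

$$f_{\mathcal B}(\mathbf U,\boldsymbol\xi)=\Delta^{1/2}\,\varphi(\boldsymbol\xi-t\mathbf 1_{\mathcal B})\exp\{-\|\mathbf Z\boldsymbol\xi-\boldsymbol\mu\|^2/2\}.$$

Under $\pi_{\mathcal A}$ we have $t\mathbf Z\mathbf 1_{\mathcal A}=\boldsymbol\mu$. The true law of $(\mathbf U,\boldsymbol\xi)$ is therefore $dP_{\mathcal A}=f_{\mathcal A}\,d\pi_{\mathcal A}\,d\boldsymbol\xi$. Define comparison measures by $dQ_{\mathcal B}=f_{\mathcal B}\,d\pi_0\,d\boldsymbol\xi$. For a standard normal vector $\mathbf e$, any matrix $\mathbf M$ and any vector $\mathbf v$, Gaussian integration gives

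$$E\exp\{-\|\mathbf M\mathbf e+\mathbf v\|^2/2\}\le\det(\mathbf I+\mathbf M\mathbf M^T)^{-1/2}. \tag{8}$$

In particular, each $Q_{\mathcal B}$ has mass at most one.

**Lemma 4.** If an event $E$ is determined by $(\boldsymbol\xi,\mathbf h,\mathbf U_{D_1})$, then $|P_{\mathcal A}(E)-Q_{\mathcal A}(E)|\le36q/d$.

*Proof.* Put $\mathbf H_i=\mathbf U_{J_i}\boldsymbol\xi_{J_i}$ and $Y=(\boldsymbol\xi_J,\mathbf U_{J_1},\mathbf H_2,\dots,\mathbf H_q)$. Both $E$ and $\mathbf Z\boldsymbol\xi$ are determined by $Y$ and $(\mathbf U_{J^c},\boldsymbol\xi_{J^c})$. Under $\pi_{\mathcal A}$ and $\pi_0$, the matrix $\mathbf U_{J^c}$ has the same law and is independent of $\mathbf U_J$.

Integrating out $(\mathbf U_{J^c},\boldsymbol\xi_{J^c})$ therefore writes $P_{\mathcal A}(E)$ and $Q_{\mathcal A}(E)$ as expectations of the same function $\Psi(Y)$. In these expectations, $\boldsymbol\xi_J\sim N(t\mathbf 1_{\mathcal A},\mathbf I)$ is independent of $\mathbf U_J$, which follows $\pi_{\mathcal A}$ or $\pi_0$, respectively. By (8), (5) and (4),

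$$0\le\Psi\le\left\{\frac{\Delta}{\det(\mathbf I+\mathbf Z_{J^c}\mathbf Z_{J^c}^T)}\right\}^{1/2}\le(1-qg/k)^{-(d+1)/2}\le2 .$$

It remains to bound the total variation distance between these two laws of $Y$ by $18q/d$.

For a block $I\subset J$, the length $\rho_I=\|\mathbf U_I\boldsymbol\xi_I\|$ depends only on $\boldsymbol\xi_I$. If $I$ misses $\mathcal A$, then $\rho_I^2\sim(1+1/d)\chi_d^2$. If $I$ meets $\mathcal A$, the mean adds at most $t$ to the length. Let $\rho=2\sqrt d/3$, so that $\rho\ge t$. We use $P(|\chi^2_d-d|>d/2)\le2e^{-d/32}$ and a union bound over the $q(2\ell+1)$ blocks. With probability at least $1-1/d$, the blocks missing $\mathcal A$ have distinct lengths in $[\rho,2\rho]$, and the others have lengths at most $3\rho$.

Condition on such a $\boldsymbol\xi_J$. For $i\ge2$, write $\mathbf H_i=\mathbf v_i+\mathbf W_i$, where $\mathbf v_i$ comes from the block of $a_i$. The sum $\mathbf W_i$ over the other $2\ell$ blocks of $J_i$ is as in Lemma 3, and it is independent of all remaining blocks. Replacing $\mathbf H_i$ by $\mathbf W_i$ thus changes either law of $Y$ by at most $9d/\sqrt\ell=9/d$.

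After all $q-1$ replacements, only one block meeting $\mathcal A$ is involved, so the two laws coincide. Their original distance is at most $1/d+18(q-1)/d\le18q/d$. □

*Proof of Theorem 1.* Let $k$ attain the maximum in $\Theta(mL)$. Use the design of section 5.2 with

$$s=s_k,\qquad t=(1-\eta)\sqrt{2\log\{k/(mL)\}}.$$

Draw $(a_1,\dots,a_q)$ uniformly among ordered tuples of distinct leaders, and then draw $\mathbf U\sim\pi_{\mathcal A}$. On $\mathcal I$, the resulting pair belongs to $\mathcal M(\mathbf s,(1-\eta)\Theta(mL))$.

Given $\mathbf U$, the variance of $\xi_{a_1}$ is at most one, so $P_{\mathcal A}(\xi_{a_1}>t+\nu)\le1/\Lambda$. On the complementary event,

$$f_{\mathcal A}/f_{\mathcal A\setminus\{a_1\}}=\exp(t\xi_{a_1}-t^2/2)\le e^{(t+\nu)^2/2}.$$

Applying Lemma 4 to $E_1\cap\{\xi_{a_1}\le t+\nu\}$ gives

$$P_{\mathcal A}(E_1)\le\frac1\Lambda+\frac{36q}d+e^{(t+\nu)^2/2}\,Q_{\mathcal A\setminus\{a_1\}}(E_1).$$

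Fix $a_2,\dots,a_q$. Neither the measure $Q_{\mathcal A\setminus\{a_1\}}$ nor the search on $D_1$ depends on $a_1$. That search opens indices in at most $(m+1)(d+2)$ groups. The average of $Q_{\mathcal A\setminus\{a_1\}}(E_1)$ over $a_1$ is therefore at most $(m+1)(d+2)/(N-q+1)$.

By convexity,

$$(t+\nu)^2\le\frac{t^2}{1-\eta}+\frac{\nu^2}{\eta}\le2\log\frac{k}{m\Lambda^{15}}.$$

The same bounds hold for every $E_i$. Lemma 2 and (4) now yield

$$P(F_m)\le\frac q\Lambda+\frac{36q^2}d+\frac1\Lambda\le\frac2{\log p}.$$

By Lemma 1, conditioning on $\mathcal I$ increases this to at most $3/\log p$. The resulting distribution of $(\mathbf X,\boldsymbol\beta)$ does not depend on the procedure. □

### 5.4 Proof of Theorem 2

With probability at least $1-qe^{-\nu^2/2}=1-1/\log p$, every true predictor has score (3) at least $\theta$.

Put $x=m/\Lambda^2$. For $j>x$,

$$\big(\sqrt{2\log(j/x)}+\nu\big)^2\le(1+\eta)\{2\log(j/x)+\nu^2/\eta\}\le2(1+\eta)^2\log(jL/m).$$

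Hence $\theta\ge\mathrm{se}_j(\sqrt{2\log(j/x)}+\nu)$, and a false predictor $j$ has score at least $\theta$ with probability at most $x/j$. This probability bound is trivial for $j\le x$. By Markov's inequality, the probability that more than $m/2$ false predictors have such a score is at most

$$2(1+\log p)/\Lambda^2\le1/\log p .$$

Since $q\le m/2$, Stage 1 retains $\mathcal A$ with probability at least $1-2/\log p$. Almost surely, all least squares coefficients in all submodels are nonzero, so the support of each fit is its set of zero weights.

It remains to check that $\mathcal A$ is the best subset of size $q$. This is a standard argument (see Wainwright, 2009), which uses only (a), (c) and $\theta\ge\theta_0$. Let $|B|=q$ and $|\mathcal A\setminus B|=l\ge1$, and let $\boldsymbol\Pi_B$ be the projection onto the span of $\mathbf X_B$. The residual sum of squares of $B$ minus that of $\mathcal A$ equals

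$$\|(\boldsymbol\Pi_{\mathcal A\cup B}-\boldsymbol\Pi_B)\mathbf y\|^2-\|(\boldsymbol\Pi_{\mathcal A\cup B}-\boldsymbol\Pi_{\mathcal A})\boldsymbol\epsilon\|^2. \tag{9}$$

Both differences are projections of rank $l$. By (a), the mean of the first vector has norm at least $\theta\sqrt{nl/10}>8\sigma\sqrt{l\log p}$. Thus (9) is positive if both projections of $\boldsymbol\epsilon$ have norm at most $4\sigma\sqrt{l\log p}$.

There are at most $p^{2l}$ such sets $B$, and $P(\chi_l^2>16l\log p)\le(\sqrt2\,p^{-4})^l$. The total failure probability is at most $2\sum_{l\ge1}(\sqrt2\,p^{-2})^l\le1/\log p$. □

### 5.5 Proofs of Theorems 3 and 4

Both proofs use the following consequence of the KKT conditions.

**Lemma 5.** Suppose that $\mathcal I$ holds and that the leading $k\times k$ submatrix of $\mathbf C$ is a convex combination of $\mathbf I_k$ and $\mathbf C_0$. Suppose that some $j\in[k]\setminus\mathcal A$ satisfies

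$$w_j\le\min_{a\in\mathcal A}w_a,\qquad \mathbf x_j^T\mathbf y>\max_{a\in\mathcal A}\mathbf x_a^T\mathbf y .$$

Then no minimizer of (1) supported in $\mathcal A$ has a positive entry. If the condition holds with $-\mathbf y$ in place of $\mathbf y$, none has a negative entry.

*Proof.* Let $\mathbf b$ be a minimizer supported in $\mathcal A$, with largest entry $b_a>0$. Since $\sum_{l\in\mathcal A}\mathbf u_l=\mathbf 0$,

$$(\mathbf u_a-\mathbf u_j)^T\sum_{l\in\mathcal A}b_l\mathbf u_l=\sum_{l\in\mathcal A\setminus\{a\}}(b_a-b_l)\Big(\frac1{q-1}+\mathbf u_j^T\mathbf u_l\Big)\ge0 .$$

Hence $(\mathbf C\mathbf b)_a\ge(\mathbf C\mathbf b)_j$. The KKT conditions give

$$\mathbf x_a^T\mathbf y-w_a/2=n(\mathbf C\mathbf b)_a\ge n(\mathbf C\mathbf b)_j\ge\mathbf x_j^T\mathbf y-w_j/2,$$

which is a contradiction. The second claim follows by changing signs. □

*Proof of Theorem 3.* Use the design of section 5.2 with a fixed set $\mathcal A$ of leaders and $t=(1-\eta)\sqrt{2\log k}$. Property 1 follows from (6).

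Let $\mathbf e\in\mathbb R^k$ and $\mathbf e_0\in\mathbb R^{d+1}$ be standard normal vectors, independent of each other and of $\mathbf U$. Put $\tilde{\boldsymbol\xi}=t\mathbf 1_{\mathcal A}+\mathbf e$. Comparing means and covariances shows that we may represent $\boldsymbol\xi$ by

$$\boldsymbol\Gamma\boldsymbol\xi=\tilde{\boldsymbol\xi}+\mathbf Z^T(\boldsymbol\mu+\mathbf e_0).$$

Let $\mathbf e_0'$ consist of the last $d$ coordinates of $\mathbf e_0$. For $j\le k$, up to a common positive factor and a common additive term, $\mathbf x_j^T\mathbf y$ equals $\tilde\xi_j+\sqrt c\,\mathbf u_j^T\mathbf e_0'$.

Given $\mathbf U$, the vector $\boldsymbol\xi-\tilde{\boldsymbol\xi}$ is $N(\mathbf 0,\mathbf I-\boldsymbol\Gamma^{-1})$. By (6), all its entries are at most one in absolute value with probability tending to one. Also $\max_{a\in\mathcal A}|\tilde\xi_a|\le t+\nu$ with probability tending to one.

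Let $\mathcal W$ be the set of false leaders with $\tilde\xi_j\ge t+\nu+2$. Since $N=k^{1-o(1)}$ and $\nu=o(\sqrt{\log k})$, its size is binomial with mean $k^{1-(1-\eta)^2-o(1)}$. Hence $|\mathcal W|/q\to\infty$ in probability.

Given $(\mathbf e,\mathbf e_0)$, any one true vector $\mathbf u_a$ and the vectors $\mathbf u_j$, $j\in\mathcal W$, are independent and identically distributed. So, except with conditional probability at most $q/(|\mathcal W|+1)$, some $j\in\mathcal W$ has $\mathbf u_j^T\mathbf e_0'\ge\max_{a\in\mathcal A}\mathbf u_a^T\mathbf e_0'$. On the events above, this $j$ satisfies $|\hat\beta_j|\ge|\hat\beta_a|$ and $\mathbf x_j^T\mathbf y>\mathbf x_a^T\mathbf y$ for all $a\in\mathcal A$.

The first $k$ standard errors are equal, so Lemma 5 excludes positive entries for every admissible $f$ at once. The false leaders with $\tilde\xi_j\le-(t+\nu+2)$ exclude negative entries in the same way. By averaging, there is a realization of $\mathbf U$ in $\mathcal I$ for which the conditional probability of these events tends to one. □

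*Proof of Theorem 4.* Take $k=p$, $\mathbf U\sim\pi_{\mathcal A}$ and $c=(1+1/(2q))^{-1}$. Let $\mathbf X=\sqrt n\,\mathbf R\mathbf Z$, where $\mathbf R$ is now $n\times(d+1)$ with orthonormal columns of mean zero. This is possible because $n\ge d+2$. Then $\mathbf C=\mathbf C_0$. Let $\boldsymbol\beta=\theta\mathbf 1_{\mathcal A}$.

Write $\mathbf R^T\mathbf y=(y_0,\mathbf y')$. Since $\mathbf U\boldsymbol\beta=\mathbf 0$, the vector $\mathbf y'$ is $N(\mathbf 0,\sigma^2\mathbf I_d)$ and independent of $\mathbf U$. With ridge parameter $\lambda_2>0$, the ridge estimate is $\sqrt n\,\mathbf Z^T(n\mathbf Z\mathbf Z^T+\lambda_2\mathbf I)^{-1}\mathbf R^T\mathbf y$. By (5),

$$\hat\beta_j^{\rm ridge}=c_1y_0+c_2\mathbf u_j^T\mathbf y',\qquad \mathbf x_j^T\mathbf y=\sqrt{nc}\,\big(y_0/\sqrt{2q}+\mathbf u_j^T\mathbf y'\big),$$

where $c_1,c_2>0$ do not depend on $j$. Every ridge coefficient has variance $\sigma^2(c_1^2+c_2^2)$, which proves property 1.

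For $a\in\mathcal A$, the variable $\mathbf x_a^T\mathbf y$ has mean $nc\theta/2\ge10\sigma\sqrt{n\log p}$ and standard deviation $\sigma\sqrt n$. With probability tending to one, all these variables are positive. Summing them then shows that $y_0>0$. Comparison with $\mathbf b=\mathbf 0$ shows that on $\mathcal I$, any minimizer with support $\mathcal A$ has $2\mathbf b^T\mathbf X^T\mathbf y\ge\|\mathbf X\mathbf b\|^2>0$. It must therefore have a positive entry.

For each $a\in\mathcal A$, each of $\mathbf u_a$ and $-\mathbf u_a$ is exchangeable with the vectors of the false leaders. Thus, except with probability at most $2q/(N-q+1)\to0$, some false leader $j$ has $\mathbf u_j^T\mathbf y'>\max_{a\in\mathcal A}|\mathbf u_a^T\mathbf y'|$. For every $\lambda_2$, this predictor has a larger absolute ridge coefficient than all the true predictors, and it also has a larger inner product with $\mathbf y$. Lemma 5 then excludes a positive entry, so no minimizer has support $\mathcal A$. As before, we finish by fixing a suitable realization of $\mathbf U$ in $\mathcal I$. □
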